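# Balanced Bags in Every Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to spread a clustering instance over many machines is to sample each point as a *hub* with probability $p$ and to send every point to its closest hub. In constant dimension, the resulting *bags* have $O(\log n/p)$ points. In high dimension, one bag can receive almost the whole input. This remains so if we may discard hubs, and also if we may use $(1+\varepsilon)$-closest hubs.

We show that the two relaxations together remove the dependence on dimension. In every metric, after discarding a $\delta$ fraction of the hubs, all points can be sent to $(1+\varepsilon)$-closest remaining hubs in bags of size $O\big(\frac1p(\log n+\frac1{\varepsilon\delta}+\frac1\varepsilon\log\frac2\varepsilon)\big)$. The first two terms are necessary. Our method also shows that every $n$-point metric has a $(1+\varepsilon)$-approximate Voronoi partition with at most $b$ cells of size $O_\varepsilon(n/b)$.

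## 1 Introduction

When the number of clusters is too large for one machine, a distributed clustering algorithm needs to place nearby points together without overloading any machine. Bateni et al. (2021) do this for $k$-center with their procedure SAMPLE-AND-SOLVE. It samples hubs, assigns each point to its closest hub, and runs the farthest-point heuristic inside each bag. Their Lemma 2.2 states that in Euclidean space of constant dimension, every bag has $O(\log n/p)$ points w.h.p.[^1] Their experiments, however, use 64 to 100 dimensions. We ask what is left of this lemma when nothing is assumed about the metric.

**Problem Statement:** Let $V$ be a set of $n\ge2$ points in a metric space, and let $H\subseteq V$ be nonempty. A *bagging to $H$ with stretch $c$* is a map $a:V\to H$ such that
$$\operatorname{dist}(v,a(v))\le c\cdot\operatorname{dist}(v,H)\qquad\text{for every }v\in V.$$
The bag of a hub $h$ is $a^{-1}(h)$. Stretch 1 gives the Voronoi partition used by SAMPLE-AND-SOLVE. Small stretch preserves the property on which that procedure relies: if an optimal cluster contains a hub, then each of its points is within $2c\cdot\mathrm{OPT}$ of the hub of its own bag.

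**Dependence on Dimension:** Known bounds for balanced Voronoi partitions are exponential in the dimension $d$ (Har-Peled et al. 2016). Conroy et al. (2026) show that this is unavoidable. Even when the hubs are chosen freely, exponentially many in $d$ may be needed to bring the largest cell down to $n/4$ points.

There are two natural remedies. We can discard hubs that attract too many points, or we can let a point use a hub that is almost closest. Neither works alone. With stretch 1, there are inputs on which every choice of hubs puts all other points in one bag. If no hub is discarded, a bag of size $\Omega(n)$ can be forced at any stretch below $\sqrt2$ (Lemma 5.1).

[^1]: With high probability, meaning with probability at least $1-n^{-c}$ for any prescribed constant $c\ge1$. We write $C$ for a sufficiently large constant depending on $c$.

### 1.1 Our Approach and Contribution

An arbitrarily small amount of each remedy turns out to be enough.

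**Theorem 1.1.** *Let $V$ be any $n$-point metric space, let $0<\varepsilon,\delta\le1$, and let $H$ contain each point independently with probability $p\ge C\log n/n$. W.h.p. there are a set $H'\subseteq H$ with $|H'|\ge(1-\delta)|H|$ and a bagging of all of $V$ to $H'$, with stretch $1+\varepsilon$, whose bags have size*
$$O\left(\frac1p\Big(\log n+\frac1{\varepsilon\delta}+\frac1\varepsilon\log\frac2\varepsilon\Big)\right).$$
*Both can be computed in polynomial time.*

Taking $\varepsilon=\delta=1/\sqrt{\log n}$ recovers the constant-dimensional bound $O(\log n/p)$ in every metric, with stretch $1+o(1)$ and a $1-o(1)$ fraction of the hubs.

Stretch is measured against the remaining hubs, and most points stay close to them. The proof shows that all but $\delta n$ points have a remaining hub within four times the distance to their $\Theta(\log n/p)$-th nearest neighbor.

If we may choose the hubs, the logarithm disappears.

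**Theorem 1.2.** *For every $n$-point metric space, every integer $1\le b\le n$ and every $0<\varepsilon\le1$, one can compute in deterministic polynomial time a set of at most $b$ hubs and a bagging with stretch $1+\varepsilon$ whose bags have size $O\big(\frac nb\cdot\frac1\varepsilon\log\frac2\varepsilon\big)$.*

Thus the exponential lower bound for exact Voronoi partitions does not survive any fixed amount of slack. Neither theorem depends on the *spread* $\Delta$, the ratio of the largest distance to the smallest.

**Theorem 1.3.** *Let $p\le1/4$, $\varepsilon\le1/13$, $\delta\le1/8$ and $\varepsilon\delta np\ge C\log n$. Any size bound that holds w.h.p. in the setting of Theorem 1.1 is $\Omega\big(\frac1p(\log n+\frac1{\varepsilon\delta})\big)$, even for Euclidean inputs.*

In this range, Theorem 1.1 is tight whenever $\delta\le1/\log(2/\varepsilon)$ or $\frac1\varepsilon\log\frac2\varepsilon\le\log n$. It is always within a factor $O(\log\frac2\varepsilon)$ of optimal. These results concern the bags themselves. Our algorithm is sequential, and we claim no new round complexity or approximation ratio for $k$-center.

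The algorithm repeatedly finds a set of overdemanded hubs and discards some of them. Each such step pushes many points a factor $1+\Omega(\varepsilon)$ farther from the hubs, which easily gives a bound involving $\log\Delta$. The difficulty is that points that have lost their hubs can overload other hubs, setting off a cascade through arbitrarily many scales. We control cascades with a potential that is exponential in the number of scales at which a point takes part.

### 1.2 Roadmap of the Paper

Section 2 describes the procedure PRUNE and shows that its output admits small bags. Section 3 bounds the number of discarded hubs in terms of the spread, as a warm-up. Section 4 removes the spread and proves Theorems 1.1 and 1.2. Section 5 contains the lower bounds.

### 1.3 Other Related Works

Coy, Czumaj, and Mishra (2023) sharpened the analysis of SAMPLE-AND-SOLVE and implemented it with approximately closest hubs, again in constant dimension. Later parallel clustering algorithms use geometric hashing instead (Czumaj et al. 2025; Bhore et al. 2026), which bounds the diameter of a part and not its number of points.

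The geometric reason for small bags in low dimension goes back to Stone (1977). The opposite behavior in high dimension is known as hubness (Radovanović, Nanopoulos, and Ivanović 2010). Retiring overloaded samples has been tried as a heuristic (Chavez 2026). We know of no earlier dimension-free guarantee for stretch close to 1.

Several of our ingredients are borrowed. Repeatedly deleting the neighborhood of a Hall violator is the method of Gan, Suksompong, and Voudouris (2019) for envy-free house allocation. Lemma 4.1 combines the greedy selection behind density nets (Chan, Dinitz, and Gupta 2006) with the chaining used to reduce degrees in spanners (Arya et al. 1995). Random radii are a standard tool in metric partitioning (Calinescu, Karloff, and Rabani 2001). Obtaining Voronoi weights from an optimal assignment follows Aurenhammer, Hoffmann, and Aronov (1998).

## 2 A Pruning Procedure

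Fix an integer $M\ge2$, and set
$$\eta=\varepsilon/4,\qquad\Gamma=8/\eta\ge32.$$
Let $A$ be the current set of hubs. For an integer $\ell$, called a *level*, the *clients* are the points $v\in V$ with $\operatorname{dist}(v,A)<\Gamma^{\ell+1}$. The *radius* of a client is
$$r_\ell(v)=\max\{\operatorname{dist}(v,A),\ \Gamma^\ell\}.$$
A client $v$ is *adjacent* to a hub $h\in A$ if $\operatorname{dist}(v,h)\le(1+2\eta)r_\ell(v)$. Level $\ell$ is *feasible* if all its clients can be assigned to adjacent hubs with at most $2M$ clients per hub.

**Algorithm 1** PRUNE$(V,H,\varepsilon,M)$

Start with $A\leftarrow H$. While $A\neq\emptyset$ and some level $\ell$ is infeasible, perform the following *step*.

1. Compute a maximum partial assignment at level $\ell$, with at most $2M$ clients per hub.
2. Let $X$ consist of one unassigned client. Until $X$ stops growing, add every client assigned to a hub adjacent to $X$.
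3. Remove from $A$ every hub within distance $(1+\eta)r_\ell(x)$ of some $x\in X$.

Output $H'=A$.

All radii in a step refer to the set $A$ at the start of that step. Each step discards the closest hub of the unassigned client, so there are at most $n$ steps. If no pairwise distance lies in $[\Gamma^\ell,2\Gamma^{\ell+2}]$, then levels $\ell$ and $\ell+1$ have the same clients and adjacencies. Hence only $O(n^2)$ levels need testing, each by one maximum flow.

### 2.1 Analysis of Bag Size

At termination each level is feasible separately, but one hub may be used at many levels. The next lemma combines all levels at a constant cost.

**Lemma 2.1.** *If every level is feasible for a nonempty set $H'$, then there is a bagging to $H'$ with stretch $1+\varepsilon$ and bags of size at most $16M+1$.*

*Proof.* Write $D(v)=\operatorname{dist}(v,H')$, and let $\sigma_\ell$ be a feasible assignment at level $\ell$. Each hub goes in its own bag. Define the *rank* of any other point $v$ as $\lfloor\log_\Gamma D(v)\rfloor$. Every point of rank at most $j$ is a client at level $j$.

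We build a fractional assignment $f(v,h)$ in increasing order of rank, maintaining
$$f(v,h)>0\ \Longrightarrow\ \operatorname{dist}(v,h)\le(1+3\eta)D(v).\tag{1}$$
Call a hub *$j$-heavy* if it has received mass at least $4M$ from points of rank at most $j$.

To process rank $\ell$, place the unit mass of each point $v$ of that rank on $\sigma_\ell(v)$, initially unsettled. Then run rounds $i=1,2,\dots$, where round $i$ uses $j=\ell-1-i$:

- Unsettled mass on a hub that is not $j$-heavy settles there.
- Unsettled mass on a $j$-heavy hub $h$ is divided among the points $u$ of rank at most $j$, in proportion to $f(u,h)$. The share of $u$ moves to $\sigma_j(u)$.

All mass settles once $j$ falls below the smallest rank. The settled mass defines $f$ on rank $\ell$.

We first check (1). A move in round $i$ has length at most
$$(1+3\eta)D(u)+(1+2\eta)r_j(u)\le4\Gamma^{j+1}=4\Gamma^{\ell-i}.$$
The mass of $v$ therefore ends within $5\Gamma^{\ell-1}\le\eta\Gamma^\ell\le\eta D(v)$ of $\sigma_\ell(v)$. Since $r_\ell(v)=D(v)$, this proves (1).

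Next we bound the loads. Suppose each hub holds at most $\mu$ unsettled mass before a round. The total share of a point $u$ is at most $\sum_h\mu f(u,h)/(4M)=\mu/(4M)$. Since $\sigma_j$ sends at most $2M$ points to a hub, each hub holds at most $\mu/2$ unsettled mass afterwards. Consequently, at most $4M2^{-i}$ settles on any hub in round $i$.

Fix a hub. If it never becomes heavy, its load is below $4M$. Otherwise let $j_0$ be the least $j$ for which it is $j$-heavy. Ranks below $j_0$ contribute less than $4M$ in total, and rank $j_0$ contributes at most $4M$. For $k\ge1$, mass of rank $j_0+k$ can settle on this hub only in rounds $i\ge k$, so it contributes at most $8M2^{-k}$. The total is at most $16M$.

By integrality of flows, there is an integral assignment with the same load bound that uses only pairs with $\operatorname{dist}(v,h)\le(1+\varepsilon)D(v)$. One maximum flow finds it. □

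### 2.2 Paying for Discarded Hubs

Consider step $t$, at level $\ell$. Let $Y_t$ be the set of hubs adjacent to $X$, and let $Z_t\subseteq Y_t$ be the set of hubs discarded. Every hub in $Y_t$ has exactly $2M$ assigned clients, since otherwise there would be an augmenting path. All these clients lie in $X$.

For each $y\in Y_t$, the $M$ assigned clients with the largest radii each issue a *ticket* to $y$, with ties broken arbitrarily. A ticket has the level of its step and the radius of its issuer. A point issues at most one ticket per step.

**Lemma 2.2.** *Suppose $x$ issues a ticket of level $\ell$ and radius $r$ to $y$ in step $t$. Then:*

*(a) $\Gamma^\ell\le r<\Gamma^{\ell+1}$ and $\operatorname{dist}(x,y)\le3r/2$.*

*(b) At least $M$ points lie within distance $3r$ of $x$.*

*(c) After step $t$, no hub remains within distance $(1+\eta)r$ of $x$. In particular, every later ticket of $x$ has radius greater than $(1+\eta)r$.*

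*Moreover, for every step $t$ of level $\ell$:*

*(d) Each hub that is present at the start of the step and lies within $\eta\Gamma^\ell$ of $Z_t$ receives $M$ tickets in that step.*

*Proof.* Parts (a) and (c) follow from the definitions. For (b), the $M$ clients of $y$ that issue no ticket have radii at most $r$. They lie within $3r/2$ of $y$, and so within $3r$ of $x$. A hub as in (d) lies within $(1+\eta)r_\ell(x')+\eta\Gamma^\ell\le(1+2\eta)r_\ell(x')$ of some $x'\in X$, so it belongs to $Y_t$. □

## 3 A Simplified Analysis

When the spread is small, it suffices to count all tickets.

**Lemma 3.1.** *PRUNE discards $O\big(\frac{n\log(2\Delta)}{\varepsilon M}\big)$ hubs.*

*Proof.* Scale the smallest distance to 1. By Lemma 2.2(b), every ticket has radius at least $1/3$. By (c), the radii of the tickets of one point grow by factors of at least $1+\eta$, and a radius of at least $\Delta$ ends the procedure. So each point issues $O(\log(2\Delta)/\varepsilon)$ tickets. By (d), each discarded hub receives at least $M$ tickets. □

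For arbitrary hubs, the spread cannot be removed from this lemma. Take the points $4,4^2,\dots,4^n$ on a line, and let all but the first $3M$ be hubs. These first points overload the leftmost hub. Discarding it passes the problem to the next hub, and eventually all hubs are lost.

Even if the hubs are well distributed initially, a step at a high level can create this configuration at lower levels. Such a cascade is initially harmless, because the hubs it consumes have already received tickets by Lemma 2.2(d). We will ignore tickets issued to those hubs and show that the remaining tickets are few.

## 4 The Final Algorithm

The final algorithm chooses well-distributed hubs, runs PRUNE, and applies Lemma 2.1.

### 4.1 Choosing the Initial Hubs

Fix an integer $1\le q\le n$. Let $\rho(v)$ be the smallest radius of a closed ball around $v$ that contains at least $q$ points.

We say that $H$ is *$(q,L)$-anchored* if there is a map $\varphi:V\to H$ such that $\operatorname{dist}(v,\varphi(v))\le4\rho(v)$ for all $v$, and each hub has at most $L$ preimages. We call $\varphi(v)$ the *anchor* of $v$. Note that $|H|\ge n/L$.

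**Lemma 4.1.** *One can compute a family of at most $2n/q$ groups, each consisting of $q$ points, with the following property. Any set $H$ containing at least $g>0$ points of each group is $(q,2\lceil q/g\rceil)$-anchored.*

*Proof.* For each $v$, fix a set $K(v)$ of $q$ points within $\rho(v)$ of $v$. Scan the points by nondecreasing $\rho$. Make $v$ a *leader* if $K(v)$ is disjoint from $K(u)$ for all earlier leaders $u$.

Every $v$ can then be attached to a leader $u$ with $\rho(u)\le\rho(v)$ and $K(u)\cap K(v)\ne\emptyset$. Thus $\operatorname{dist}(v,u)\le2\rho(v)$, and all of $K(u)$ lies within $3\rho(v)$ of $v$.

Sort the points attached to $u$ by distance from $u$. Cut the list into consecutive blocks of size $q$, the last possibly smaller. Let $K(u)$ *serve* the first block, and let each later block be served by the block before it. A point $v$ in a later block is within $2\operatorname{dist}(v,u)\le4\rho(v)$ of every point in the preceding block.

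The groups are the sets $K(u)$ of the leaders and the full blocks. Groups of the same kind are disjoint. So there are at most $2n/q$ groups, and each point belongs to at most two. Each group serves at most $q$ points, which we distribute evenly among its hubs. □

### 4.2 Analysis of Number of Discarded Hubs

Put
$$m_0=\lceil\log_{1+\eta}12\rceil=O\Big(\frac1\varepsilon\Big),\qquad m=\lceil\log_{1+\eta}\Gamma\rceil=O\Big(\frac1\varepsilon\log\frac2\varepsilon\Big).$$

**Lemma 4.2.** *Suppose $H$ is $(q,L)$-anchored and $M\ge\max\{q,\,5120\,mL\}$. Then the set $Z$ of hubs discarded by PRUNE satisfies*
$$|Z|\le\frac{2560\,m_0n}{M}\le\frac{|H|}2.$$

Fix a complete run of PRUNE. The randomness below belongs only to the analysis and does not affect the run.

**Exposed tickets:** For $h\in H$, define
$$g_\ell(h)=\min\{\operatorname{dist}(h,Z_t):\ \text{step }t\text{ has level }\ell,\text{ and }h\text{ is present at its start}\},$$
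with $\min\emptyset=\infty$. Draw independent thresholds $\theta_\ell$, uniform in $[0,\eta\Gamma^\ell]$. A hub $h$ is *covered at level $\ell$* if $g_\ell(h)\le\theta_\ell$. A ticket is *exposed* if its recipient is not covered at any level above that of the ticket. The exposure of a level-$\ell$ ticket thus depends only on the thresholds $\theta_j$ with $j>\ell$.

**The potential:** Let $X_\ell$ be the set of issuers of exposed level-$\ell$ tickets. For $v\in V$, define
$$w_\ell(v)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(v,X_\ell)}{\Gamma^\ell}\Big\},\qquad P_\ell(v)=\prod_{j>\ell}(1+w_j(v)),\qquad P(v)=\prod_j(1+w_j(v)).$$
Here $w_\ell=0$ if $X_\ell=\emptyset$, so only finitely many factors differ from 1. We compare the bounded random variables
$$S=\sum_{h\in Z}P(h)\qquad\text{and}\qquad T=\sum_{\text{exposed tickets}}P_\ell(x),$$
where $x$ and $\ell$ denote the issuer and the level of the ticket. Clearly $S\ge|Z|$.

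The proof has two parts. First, the anchors limit the supply of exposed tickets.

**Lemma 4.3.** *For every choice of thresholds, $T\le16m_0n+16mLS$.*

Second, exposed tickets pay for the whole potential of the discarded hubs.

**Lemma 4.4.** $\mathbb E[S]\le\frac{80}M\mathbb E[T]$.

*Proof of Lemma 4.2.* The two lemmas give
$$\mathbb E[S]\le\frac{1280\,m_0n}M+\frac{1280\,mL}M\,\mathbb E[S]\le\frac{1280\,m_0n}M+\frac14\,\mathbb E[S].$$
Hence $|Z|\le\mathbb E[S]\le2560\,m_0n/M$. Since $m_0\le m$, this is at most $n/(2L)\le|H|/2$. □

Both parts use the following properties of the potential.

**Lemma 4.5.** *(a) If $\operatorname{dist}(u,v)\le\Gamma^{\ell+k}$ for an integer $k\ge0$, then $P_\ell(u)\le2^{k+1}P_\ell(v)$.*

*(b) If $h\in H$ and $w_j(h)>0$, then $h\in Z$, and $\theta_J<g_J(h)+2\Gamma^{j+1}$ for every $J>j$.*

*Proof.* (a) We have $|w_j(u)-w_j(v)|\le\min\{1,\Gamma^{\ell+k-j}\}$. Therefore
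$$\frac{P_\ell(u)}{P_\ell(v)}\le2^k\prod_{i\ge1}(1+\Gamma^{-i})\le2^{k+1}.$$

(b) Some $x$ with $\operatorname{dist}(h,x)<\Gamma^j$ issues an exposed level-$j$ ticket, say to $y$ in step $t$. By Lemma 2.2(c), $h$ is discarded in step $t$ or earlier. The hub $y$ is present at the start of step $t$, and hence at the start of every step at which $h$ is present. Also,
$$\operatorname{dist}(h,y)\le\Gamma^j+\tfrac32\Gamma^{j+1}\le2\Gamma^{j+1}.$$
Thus $g_J(y)\le g_J(h)+2\Gamma^{j+1}$. Since the ticket is exposed, $\theta_J<g_J(y)$. □

#### Part 1: Supply of Tickets

*Proof of Lemma 4.3.* Fix a point $x$ that issues tickets, and let $r_0$ and $\ell_0$ be the radius and level of its first one. All its tickets have level at least $\ell_0$. Lemma 2.2(b) and $M\ge q$ give $\rho(x)\le3r_0$. Hence
$$\operatorname{dist}(x,\varphi(x))\le12r_0\le\Gamma^{\ell_0+2},$$
and Lemma 4.5(a) yields
$$P_{\ell_0-1}(x)\le16\,P(\varphi(x)).\tag{2}$$

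Suppose first that $\varphi(x)\notin Z$. Then $P(\varphi(x))=1$ by Lemma 4.5(b), so each ticket of $x$ contributes at most 16 to $T$. Since the anchor survives, Lemma 2.2(c) shows that all radii of these tickets lie in $[r_0,12r_0)$. There are therefore at most $m_0$ of them.

Suppose next that $\varphi(x)\in Z$. By Lemma 2.2(a) and (c), $x$ issues at most $m$ tickets per level. If one of its level-$\ell$ tickets is exposed, then $w_\ell(x)=1$. Using $w_\ell P_\ell=P_{\ell-1}-P_\ell$ and (2), we bound the contribution of $x$ by
$$m\sum_{\ell\ge\ell_0}w_\ell(x)P_\ell(x)=m\big(P_{\ell_0-1}(x)-1\big)\le16m\,P(\varphi(x)).$$

Each hub anchors at most $L$ points, so summing over $x$ proves the lemma. □

#### Part 2: Paying for the Potential

*Proof of Lemma 4.4.* Fix $h\in Z$. Let $\mathcal J$ be the set of levels $J$ with $g_J(h)\le\eta\Gamma^J$. This set is finite and does not depend on the thresholds. For $J\in\mathcal J$, let $I_J$ be the indicator that $h$ is not covered at any level above $J$, and put
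$$R_J=2+\sum_{i\ge1}2^{i+1}\,\mathbf 1\big[\,g_J(h)\le\theta_J<g_J(h)+2\Gamma^{J-i+1}\,\big].$$
We claim that
$$P(h)\le\sum_{J\in\mathcal J}I_J\,P_J(h)\,R_J.\tag{3}$$

The hub $h$ is covered at the level of the step that discards it. Let $J$ be the highest level at which it is covered, so that $J\in\mathcal J$ and $I_J=1$. If $w_j(h)=0$ for all $j<J$, then $P(h)\le2P_J(h)$. Otherwise, let $J-i$ be the lowest level with $w_{J-i}(h)>0$. Then $P(h)\le2^{i+1}P_J(h)$, and the $i$-th indicator in $R_J$ equals 1 by Lemma 4.5(b). This proves (3).

The $i$-th indicator has expectation at most
$$\min\{1,\ 2\Gamma^{1-i}/\eta\}=\min\{1,\ \Gamma^{2-i}/4\}\le4^{1-i}.$$
Hence $\mathbb E[R_J]\le2+\sum_{i\ge1}2^{i+1}4^{1-i}=10$. The variable $R_J$ depends only on $\theta_J$, whereas $I_JP_J(h)$ depends only on thresholds above level $J$. By independence,
$$\mathbb E[P(h)]\le10\sum_{J\in\mathcal J}\mathbb E\big[I_JP_J(h)\big].\tag{4}$$

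For each $J\in\mathcal J$, Lemma 2.2(d) provides $M$ tickets of level $J$ issued to $h$. They are exposed whenever $I_J=1$. Each issuer $x$ is within $\frac32\Gamma^{J+1}\le\Gamma^{J+2}$ of $h$, so $P_J(h)\le8P_J(x)$ by Lemma 4.5(a). Thus $I_JP_J(h)$ is at most $8/M$ times the contribution of these tickets to $T$.

Every ticket has one recipient and one level. Summing (4) over $h\in Z$ therefore counts each ticket at most once, which completes the proof. □

### 4.3 Proofs of the Main Theorems

*Proof of Theorem 1.1.* Let $q=\lceil C'\ln n/p\rceil$ for a large constant $C'$. The assumption on $p$ ensures $q\le n$. The groups of Lemma 4.1 do not depend on $H$. By the Chernoff bound and a union bound, w.h.p. each contains at least $pq/2$ hubs. Then $H$ is $(q,L)$-anchored with $L=2\lceil2/p\rceil$.

Run PRUNE with
$$M=\max\big\{q,\ 5120\,mL,\ \lceil2560\,m_0L/\delta\rceil\big\}.$$
By Lemma 4.2, the output is nonempty and $|Z|\le\delta n/L\le\delta|H|$. Lemma 2.1 gives bags of size at most $16M+1$, as required. Finally, at most $L|Z|\le\delta n$ points lose their anchor, and every other point $v$ has a remaining hub within $4\rho(v)$. □

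*Proof of Theorem 1.2.* The case $b=1$ is trivial. Otherwise let $q=\lceil2n/b\rceil\le n$, and choose one hub from each group of Lemma 4.1. This gives a $(q,2q)$-anchored set of at most $b$ hubs. Apply Lemmas 4.2 and 2.1 with $M=10240\,mq$. □

### 4.4 Weighted Voronoi Cells

At a logarithmic cost, the bags can be described, up to ties, by one number per hub.

**Corollary 4.6.** *Replace $\varepsilon$ by $\varepsilon'=\varepsilon/(2\log_2n)$ in the size bounds of Theorems 1.1 and 1.2. Then the bagging can be chosen so that, for some weights $\lambda_h\in[1,1+\varepsilon]$, every point $v$ is assigned to a hub minimizing $\lambda_h\operatorname{dist}(v,h)$.*

*Proof.* Let $a$ be a bagging to $H'$ with stretch $1+\varepsilon'$ and bags of size at most $B$. Take a minimum-cost assignment $\sigma$ of $V\setminus H'$ to $H'$, with capacity $2B$ and costs $\ln\operatorname{dist}(v,h)$. Linear programming duality gives prices $\pi_h\ge0$, positive only on full hubs, such that $\sigma(v)$ minimizes $\ln\operatorname{dist}(v,h)+\pi_h$. In particular, $\pi_{a(v)}\ge\pi_{\sigma(v)}-\varepsilon'$.

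Let $Q_t=\{h:\pi_h>t\}$. For $t\ge0$, the assignment $\sigma$ sends $2B|Q_t|$ points into $Q_t$, and $a$ sends these points into $Q_{t-\varepsilon'}$. Hence $|Q_{t-\varepsilon'}|\ge2|Q_t|$. Since there are at most $n$ hubs, every price is at most $\varepsilon'\log_2n=\varepsilon/2$. Set $\lambda_h=e^{\pi_h}$. □

## 5 Lower Bounds

A *star* with parameters $u_1,\dots,u_n>0$ consists of the points $\sqrt{u_i}\,e_i\in\mathbb R^n$. Distinct points $v,h$ of a star satisfy $\operatorname{dist}(v,h)^2=u_v+u_h$. Conroy et al. (2026) also use differently scaled orthogonal points for their lower bound. We first record the simple examples showing that both relaxations are needed.

**Lemma 5.1.** *(a) On some star, every bagging with stretch 1 to any set $H'$ has a bag of size $n-|H'|+1$.*

*(b) Let $1\le c<\sqrt2$ and $1/n<p\le1/2$. On some star, with probability at least $1/4$, every bagging with stretch $c$ to the full sample $H$ has a bag of size at least $n-\lceil1/p\rceil-|H|$.*

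*Proof.* (a) Choose distinct parameters. Every non-hub is closest to the hub with the smallest parameter.

(b) Give $\lceil1/p\rceil$ points a parameter $\alpha>0$ with $c^2(1+\alpha)<2$, and give the others parameter 1. With probability at least $(1-p)^{1/p}\ge1/4$, exactly one point of the first kind is sampled. Every non-hub of the second kind must then use that hub. □

The next two lemmas prove Theorem 1.3, and both assume its hypotheses.

**Lemma 5.2.** *On some star, w.h.p. the following holds. For every $H'\subseteq H$ with $|H'|\ge(1-\delta)|H|$, every bagging to $H'$ with stretch $1+\varepsilon$ has a bag of size $\Omega(1/(\varepsilon\delta p))$.*

*Proof.* Let $t=\lfloor1/(13\varepsilon)\rfloor$ and $s=\lceil4\delta n/t\rceil\le5\delta n/t$. For $0\le i<t$, create a layer of $s$ points with parameter $1+13\varepsilon i$. Give all other points parameter 2. Distinct parameters differ by at least $13\varepsilon$.

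By the Chernoff bound, w.h.p. $|H|<2np$ and each layer contains between $ps/2$ and $2ps$ hubs. The layers then contain at least $2\delta np>\delta|H|$ hubs in total. So the smallest parameter $u^*$ of a hub in $H'$ belongs to a layer.

A point $v\notin H'$ can use a hub $h$ only if $u_v+u_h\le(1+\varepsilon)^2(u_v+u^*)$. This implies $u_h\le u^*+12\varepsilon$, so $h$ lies in that same layer. At least $n/2$ points therefore share at most $2ps$ hubs, and some bag has size at least
$$\frac n{4ps}\ge\frac t{20\delta p}=\Omega\Big(\frac1{\varepsilon\delta p}\Big).\qquad\square$$

**Lemma 5.3.** *On some set of $n$ points on a line, the following holds with probability at least $n^{-1/2}$. Every bagging with stretch at most 2 to any subset of $H$ has a bag of size $\Omega(\log n/p)$.*

*Proof.* Take the points $4^i$ for $1\le i\le n$, and let $s=\lfloor\ln n/(4p)\rfloor$. With probability $(1-p)^s\ge n^{-1/2}$, none of the first $s$ points is sampled. The leftmost remaining hub is then $4^j$ for some $j>s$. Each point to its left is within $4^j$ of it and farther than $3\cdot4^j$ from every other remaining hub. Its bag therefore contains more than $s$ points. □

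We do not know whether the term $\frac1\varepsilon\log\frac2\varepsilon$ in Theorem 1.1 is necessary.

## References

Arya, S.; Das, G.; Mount, D. M.; Salowe, J. S.; and Smid, M. 1995. Euclidean spanners: short, thin, and lanky. In *STOC*.

Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.

Bateni, M.; Esfandiari, H.; Fischer, M.; and Mirrokni, V. 2021. Extreme k-center clustering. In *AAAI*.

Bhore, S.; Filtser, A.; Oh, E.; Shin, H.; and Singh, H. 2026. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371.

Calinescu, G.; Karloff, H.; and Rabani, Y. 2001. Approximation algorithms for the 0-extension problem. In *SODA*.

Chan, T.-H. H.; Dinitz, M.; and Gupta, A. 2006. Spanners with slack. In *ESA*.

Chavez, E. 2026. misi: a metric inverted sample index. arXiv:2608.27422.

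Conroy, J.; Daneshvaramoli, M.; Musco, C.; Musco, C.; and Spalding-Jamieson, J. 2026. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667.

Coy, S.; Czumaj, A.; and Mishra, G. 2023. On parallel k-center clustering. In *SPAA*.

Czumaj, A.; Gao, G.; Ghaffari, M.; and Jiang, S. H.-C. 2025. Fully scalable MPC algorithms for Euclidean k-center. arXiv:2504.16382.

Gan, J.; Suksompong, W.; and Voudouris, A. A. 2019. Envy-freeness in house allocation problems. *Mathematical Social Sciences* 101.

Har-Peled, S.; Kumar, N.; Mount, D. M.; and Raichel, B. 2016. Space exploration via proximity search. *Discrete & Computational Geometry* 56.

Radovanović, M.; Nanopoulos, A.; and Ivanović, M. 2010. Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* 11.

Stone, C. J. 1977. Consistent nonparametric regression. *Annals of Statistics* 5.
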